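# Limits of semiglobal stability for the discrete-time Arrow-Hurwicz-Uzawa algorithm with uncoordinated stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a single stepsize, the Arrow-Hurwicz-Uzawa algorithm is known to be semiglobally exponentially stable for problems with a $C^2$ strongly convex cost, $C^2$ convex constraints, and a regular minimizer. We determine exactly how far this guarantee extends when each variable has its own constant stepsize. Small stepsizes no longer suffice. For a projection onto a disc, with primal stepsizes $\gamma^p,\gamma$, dual stepsize $\gamma$, and $p>3$, unbounded solutions start at distance $O(\gamma^{(p-3)/2})$ from the optimum, and this order is sharp. In general, with at least two primal variables, a vanishing sequence of primal and dual stepsize vectors $(\alpha,\beta)$ is semiglobally stabilizing for all the above problems if and only if $\min\{\alpha_{\max},\beta_{\max}\}/\alpha_{\min}$ stays bounded. For the subclass with bounded Hessians, the necessary and sufficient condition is $\alpha_{\max}^2\beta_{\max}/\alpha_{\min}\to0$.

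**Keywords** Convex programming · Primal-dual algorithm · Uncoordinated stepsizes · Semiglobal stability · Peaking

**Mathematics Subject Classification** 90C25 · 37N40 · 93C55

## 1 Introduction

### 1.1 Problem overview and literature review

This article concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subj. to}\quad g_j(x)\le0,\quad j=1,\dots,r,\tag{1}$$

with Lagrangian $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, and the iteration

$$x_i^{t+1}=x_i^t-\alpha_i\frac{\partial L}{\partial x_i}(x^t,\lambda^t),\qquad \lambda_j^{t+1}=\max\{0,\ \lambda_j^t+\beta_jg_j(x^t)\},\tag{2}$$

with constant stepsizes $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_r>0$. When they all equal some $\gamma$, (2) is the method of Arrow, Hurwicz and Uzawa [1]. Unequal stepsizes arise when the method is diagonally preconditioned, or when different agents update different variables.

For a common stepsize, Bin, Notarnicola and Parisini [4] proved semiglobal exponential stability under Assumptions 1 and 2 below: any given compact set lies in the domain of exponential attraction of the optimum once $\gamma$ is small enough. Li, Pavel, Antsaklis and Lin [8] recently obtained semiglobal convergence for a distributed version for games, again with a common stepsize. An augmented variant is studied in [10]. Both [4] and [8] exhibit divergent solutions, but these start with a multiplier of order $1/\gamma$ and so leave every compact set of initial conditions as $\gamma\to0$.

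Distributed algorithms are identified in [4] as the main direction for extension. There one would like to announce only an upper bound $\bar\gamma$ and let each agent choose any stepsize below it. Several facts suggest that this should work. In continuous time, positive diagonal gains are removed by rescaling the variables and do not affect convergence [5, 6]. The same rescaling extends [4] to stepsizes that tend to zero with fixed ratios. Unequal stepsizes are also well understood for related methods with linear coupling [9, 13, 15]. For nonlinear constraints, the closest work we know is that of Koshal, Nedić and Shanbhag [7], who give sufficient conditions for a regularized problem when the users' stepsizes lie in a prescribed range. We are not aware of an earlier result showing that some coordination is necessary for semiglobal stability of (2), or determining how much.

### 1.2 Contributions

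We show that no such upper bound $\bar\gamma$ exists in general, even for initial conditions in an arbitrarily small neighborhood of the optimum. The coordination needed is measured by

$$\Theta:=\frac{\alpha_{\max}^2\beta_{\max}}{\alpha_{\min}},\qquad \kappa:=\frac{\min\{\alpha_{\max},\beta_{\max}\}}{\alpha_{\min}}.\tag{3}$$

For $n\ge2$ and stepsizes tending to zero, we prove the following.

1. *A sharp example.* For a projection onto a disc, with $\alpha_1\le\alpha_2$, the largest ball around the optimum contained in the domain of attraction has radius of order $\min\{1/\alpha_{\max},\Theta^{-1/2}\}$. Thus decreasing one stepsize, with the others fixed, shrinks this radius to zero.
2. *Bounded Hessians.* Semiglobal exponential stability holds for all problems that satisfy the assumptions of [4] and have bounded Hessians if and only if $\Theta\to0$.
3. *The full class.* It holds for all problems satisfying the assumptions of [4] if and only if $\kappa$ stays bounded.

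In particular, the stepsizes may range freely over $[\gamma^p,\gamma]$ exactly when $p<3$ in case 2, and exactly when $p=1$ in case 3. The obstruction is nonlinear: if $g$ is affine and $f$ has bounded Hessian, no coordination is needed (Remark 1).

### 1.3 Windup and peaking

The following informal picture guides the proofs. A multiplier integrates the violation of its constraint. Suppose that a slow primal variable starts where no choice of the other variables is feasible. The multiplier then keeps growing until the slow variable has moved, which is a form of integrator windup.

The natural energy of (2) weights each squared error by the inverse of its stepsize. An error $\rho$ in the slowest primal variable can therefore turn into a multiplier of size $\rho\sqrt{\beta_{\max}/\alpha_{\min}}$. With a curved constraint, this is also the curvature of $L(\cdot,\lambda)$. The fastest primal variable loses stability when that curvature exceeds $2/\alpha_{\max}$, that is, when $\rho^2\Theta$ is of order one.

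The loss of semiglobal stability through large transients is the peaking phenomenon of Sussmann and Kokotović [14]. Proving that it occurs here requires some care. Before becoming unstable, the fast variable contracts by an exponentially small factor, and it may even vanish exactly. We must show that the unstable phase undoes this contraction, a question familiar from delayed bifurcations [2].

### 1.4 Organization and notation

*Organization.* Section 2 gives the assumptions and definitions, and Sect. 3 states the results. The instability statements are proved in Sect. 4 and the stability statements in Sect. 5.

*Notation.* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The columns of $\nabla g(x)\in\mathbb R^{n\times r}$ are the gradients $\nabla g_j(x)$, and $\nabla L$ is the gradient in $x$. The state is $z=(x,\lambda)\in\mathcal Z:=\mathbb R^n\times\mathbb R^r_{\ge0}$, and $z^+$ is its successor under (2). For a function $F$ of the state, $\Delta F:=F(z^+)-F(z)$.

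## 2 The framework

### 2.1 Standing assumptions and optimality conditions

The first two assumptions are those of [4].

**Assumption 1** The functions $f,g_1,\dots,g_r$ are convex and $C^2$, $\nabla^2f\ge c_0I$ for some $c_0>0$, and (1) is feasible.

Problem (1) then has a unique solution $x^\star$.

**Assumption 2** The gradients $\nabla g_j(x^\star)$ of the constraints active at $x^\star$ are linearly independent.

By [3, Prop. 3.3.1], there is a unique $\lambda^\star\ge0$ such that

$$\nabla L(x^\star,\lambda^\star)=0,\qquad g(x^\star)\le0,\qquad\langle\lambda^\star,g(x^\star)\rangle=0.\tag{4}$$

For any stepsizes, $z^\star:=(x^\star,\lambda^\star)$ is the only equilibrium of (2). Assumption 2 also provides a direction along which all active constraints decrease, so a strictly feasible point exists. The next assumption is used only where stated.

**Assumption 3** The Hessians of $f,g_1,\dots,g_r$ are bounded on $\mathbb R^n$.

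### 2.2 Stabilizing and destabilizing stepsizes

We call (2) *exponentially stable from* $\Xi_0\subseteq\mathcal Z$ if there are $\sigma>0$ and $\mu\in(0,1)$, possibly depending on $\Xi_0$ and the stepsizes, such that

$$|z^t-z^\star|\le\sigma\mu^t|z^0-z^\star|\qquad\forall z^0\in\Xi_0,\ t\in\mathbb N.\tag{5}$$

A *tuning* is a sequence $(\alpha^k,\beta^k)_{k\in\mathbb N}$ in $\mathbb R^n_{>0}\times\mathbb R^r_{>0}$ converging to zero. The index $k$ labels different runs of (2), each with constant stepsizes. We denote the corresponding quantities (3) by $\Theta_k$ and $\kappa_k$.

**Definition 1** For a given problem, a tuning is

- *semiglobally stabilizing* if, for every compact $\Xi_0\subseteq\mathcal Z$, (2) is exponentially stable from $\Xi_0$ for all sufficiently large $k$;
- *destabilizing* if there is a compact $\Xi_0\subseteq\mathcal Z$ such that, for infinitely many $k$, some solution starting in $\Xi_0$ is unbounded.

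In these terms, [4, Theorem 1] states that, under Assumptions 1 and 2, every tuning whose $n+r$ components coincide is semiglobally stabilizing.

## 3 Main results

The basic example is the projection of $(2,0)$ onto the unit disc. With $x=(u,v)$, let

$$f(x)=\tfrac12\big((u-2)^2+v^2\big),\qquad g(x)=\tfrac12(u^2+v^2-1).\tag{6}$$

Assumptions 1–3 hold, with $x^\star=(1,0)$ and $\lambda^\star=1$. Denote the stepsizes of $u,v,\lambda$ by $a,b,\beta$.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds for Problem (6). Let $0<a\le b\le c$ and $0<\beta\le c$, so that $\Theta=b^2\beta/a$, and set $R^\star:=\min\{1/b,\Theta^{-1/2}\}$.*

*(i) Algorithm (2) is exponentially stable from $\{z\in\mathcal Z:|z-z^\star|\le cR^\star\}$.*

*(ii) The set $\{z\in\mathcal Z:|z-z^\star|\le CR^\star\}$ contains a nonempty open set of initial conditions with unbounded solutions. Moreover, some unbounded solution starts with $\lambda^0=\lambda^\star$ and $|x^0-x^\star|\le C\Theta^{-1/2}$.*

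For $(a,b,\beta)=(\gamma^p,\gamma,\gamma)$ with $p\ge1$, the radius is $R^\star=\gamma^{(p-3)/2}$. The next theorem shows that this example is the worst case for semiglobal stability among problems with bounded Hessians.

**Theorem 2** *Let $n\ge2$ and $r\ge1$, and fix a tuning.*

*(i) If $\Theta_k\to0$, the tuning is semiglobally stabilizing for every problem satisfying Assumptions 1–3.*

*(ii) Otherwise, it is destabilizing for some problem satisfying Assumptions 1–3 whose data are polynomials of degree at most two.*

Without Assumption 3, much less freedom is left.

**Theorem 3** *Let $n\ge2$ and $r\ge1$, and fix a tuning.*

*(i) If $\sup_k\kappa_k<\infty$, the tuning is semiglobally stabilizing for every problem satisfying Assumptions 1 and 2.*

*(ii) Otherwise, it is destabilizing for some problem with $C^\infty$ data satisfying Assumptions 1 and 2.*

The problem in Theorem 3(ii) depends on the tuning, and $\kappa_k$ may grow arbitrarily slowly. Neither criterion involves $\beta_{\min}$. If the primal stepsizes coincide, then $\kappa\le1$, so the dual stepsizes need only be small.

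**Corollary 1** *Let $n\ge2$, $r\ge1$ and $p\ge1$. Consider the following property: for every compact $\Xi_0\subseteq\mathcal Z$ and all sufficiently small $\gamma$, (2) is exponentially stable from $\Xi_0$ for every choice of stepsizes in $[\gamma^p,\gamma]$. It holds for all problems satisfying Assumptions 1–3 if and only if $p<3$. It holds for all problems satisfying Assumptions 1 and 2 if and only if $p=1$.*

*Proof* The property holds exactly when every tuning with stepsizes in $[\gamma_k^p,\gamma_k]$, $\gamma_k\to0$, is semiglobally stabilizing. Such tunings satisfy $\Theta_k\le\gamma_k^{3-p}$ and $\kappa_k\le\gamma_k^{1-p}$. Equality holds when $\alpha_1^k=\gamma_k^p$ and all other stepsizes equal $\gamma_k$. Now apply Theorems 2 and 3. □

## 4 Proofs of the instability results

### 4.1 Windup on the disc

Consider (6) with $a\le b\le c$ and $\beta\le c$, where $c\in(0,10^{-8}]$ is an absolute constant fixed in Sect. 5.3. With $\nu:=b(1+\lambda)$, the iteration gives

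$$u^+=u-a\big((1+\lambda)u-2\big),\qquad v^+=(1-\nu)v,\qquad \nu^+=\nu+b\beta g(x)\ \text{ if }g(x)\ge0.\tag{7}$$

On the open set

$$\mathcal E:=\{z:\ |v|>1,\ \nu>3\}$$

we have $g>0$, $\nu^+>\nu$ and $|v^+|>2|v|$. Hence every solution that enters $\mathcal E$ is unbounded.

Until Sect. 4.3, assume also that $a\le cb$. Let $\rho_0:=150\,\Theta^{-1/2}$. For $\rho\in[\rho_0,64\rho_0]$, consider the solution starting at

$$u^0=1+\rho,\qquad v^0=\min\{\rho,1\},\qquad\lambda^0=1,\tag{8}$$

and define

$$d=d(\rho):=\tfrac12b\beta\rho(2+\rho),\qquad \tau:=\inf\{t:\nu^t>30\}.$$

Then $d_0:=d(\rho_0)=150\sqrt{a\beta}+11250\,a/b\le2^{-12}$, so $d\le64^2d_0\le1$.

**Lemma 1** *The time $\tau$ is finite, and*

$$\frac d4\le\nu^{t+1}-\nu^t\le d+\frac{b\beta}2(v^t)^2\qquad\forall t<\tau.\tag{9}$$

*Proof* By (7), the inequalities (9) hold whenever $u^t\in[1+\rho/2,1+\rho]$. We prove this inclusion for $t<\tau$ by induction. It holds at $t=0$.

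Suppose it holds at all times before $t<\tau$. Up to time $t$, the multiplier is then increasing, so $\lambda\ge1$, and (9) gives $t\le120/d$. At each earlier step, $u$ does not increase, and it decreases by at most $30(a/b)(1+\rho)$. Since $d\ge b\beta\rho(1+\rho)/2$,

$$0\le u^0-u^t\le\frac{3600\,a(1+\rho)}{bd}\le\frac{7200}{\Theta\rho}\le\frac\rho2 .$$

This completes the induction. The lower bound in (9) shows that $\tau<\infty$. □

### 4.2 Crossing the contracting region

If $\nu^t=1$ for some $t$, then $v$ vanishes from time $t+1$ on. We choose $\rho$ so that $\nu$ steps over the value 1 symmetrically.

**Lemma 2** *There are $\rho\in[\rho_0,64\rho_0]$ and $T\in\mathbb N$ such that $T+1<\tau$ and $\nu^T+\nu^{T+1}=2$.*

*Proof* Set $T:=\lfloor1/(8d_0)\rfloor$ and $m^t(\rho):=\max_{s\le t}\nu^s$. Each $m^t$ is continuous in $\rho$.

First let $\rho=\rho_0$. While $\nu\le1$, we have $|v|\le v^0$, so the increments in (9) are at most $2d_0$. Since $\nu^0=2b$, induction gives $m^{T+1}\le2b+2d_0(T+1)<1$.

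Next let $\rho=64\rho_0$, so that $d\ge64d_0$. Either $\tau\le T$, or (9) gives $\nu^T\ge16d_0T>1$. In both cases $m^T>1$.

Hence $m^T+m^{T+1}=2$ for some intermediate $\rho$. For this value, $m^{T+1}<2$, so $T+1<\tau$. By (9), $m^t=\nu^t$ for $t\le T+1$. □

**Lemma 3** *For the value of $\rho$ given by Lemma 2, $z^\tau\in\mathcal E$.*

*Proof* Let $t_1$ be the first time at which $\nu^t>3$, so that $T+1<t_1\le\tau$. By Lemma 2 and (9),

$$1-\nu^{T+1-j}\ge\frac{jd}8\quad(1\le j\le T+1),\qquad \nu^{T+j}-1\ge\frac{jd}8\quad(1\le j<t_1-T).$$

For every $m$, we have $\prod_{j=1}^m(jd/8)=m!\,(d/8)^m\ge e^{-8/d}$. Also, $v^0\ge d\ge e^{-1/d}$. Therefore

$$|v^{t_1}|=v^0\prod_{t<t_1}|1-\nu^t|\ge e^{-17/d}.\tag{10}$$

Suppose that $|v^\tau|\le1$. On $[0,\tau]$, the sequence $|v^t|$ is first nonincreasing and then nondecreasing, so it is bounded by 1. From time $t_1$ to time $\tau$, it at least doubles at each step. Hence $\sum_{t=t_1-1}^{\tau-1}(v^t)^2\le2$, and summing (9) gives

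$$30<\nu^\tau\le3+(\tau-t_1+1)d+b\beta\le5+(\tau-t_1)d.$$

Thus $\tau-t_1>25/d$, and (10) yields $|v^\tau|\ge\exp\big((25\ln2-17)/d\big)>1$, a contradiction. So $|v^\tau|>1$ and $\nu^\tau>30$. □

### 4.3 Proofs of Theorems 1(ii) and 2(ii)

If $a\le cb$, Lemma 3 gives a solution that enters $\mathcal E$ and starts with $\lambda^0=\lambda^\star$ and $|x^0-x^\star|\le64\sqrt2\,\rho_0$.

If $a>cb$, start from $(u,v,\lambda)=(1,3/\sqrt{b\beta},1)$. Then $\nu^1>9/2$ and $|v^1|=(1-2b)v^0>1$, so $z^1\in\mathcal E$. Moreover, $|x^0-x^\star|\le3(c\Theta)^{-1/2}$.

In both cases, the point $(1,2,3/b)$ lies in $\mathcal E$ and is within distance $5/b$ of $z^\star$. The initial conditions whose solutions enter $\mathcal E$ form an open set, because the iteration is continuous. This proves Theorem 1(ii) for a large enough $C$.

For Theorem 2(ii), pass to a subsequence along which $\Theta_k\ge\theta>0$. After a further subsequence and a relabeling, we may assume that

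$$\alpha_1^k=\alpha^k_{\min},\qquad\alpha_2^k=\alpha^k_{\max},\qquad\beta_1^k=\beta^k_{\max}.\tag{11}$$

Use (6) for $(x_1,x_2)$ and $g_1$, add $\frac12\sum_{i\ge3}x_i^2$ to the cost, and set $g_j\equiv-1$ for $j\ge2$. The added variables are decoupled from $(x_1,x_2,\lambda_1)$. By Theorem 1(ii), for every large $k$ in the subsequence, an unbounded solution starts within distance $C\theta^{-1/2}$ of $z^\star$. □

### 4.4 Proof of Theorem 3(ii)

Here windup pushes the fast primal variable into a region where the cost is steep. Pass to a subsequence along which $\kappa_k\to\infty$, all stepsizes are at most 1, and (11) holds. As in Sect. 4.3, it suffices to treat $n=2$ and $r=1$. We again write $a,b,\beta$ for the stepsizes, so that $a/b\to0$ and $a/\beta\to0$.

Let $\psi$ be a convex $C^\infty$ function with $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$. For weights $N_m\ge0$ to be chosen, define

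$$f(u,v)=\frac{u^2}2+w(v),\qquad w(v)=\frac{v^2}2+\frac{v^4}4+\sum_{m\ge1}N_m\psi(v-m),$$

$$g(u,v)=u+\ln(1+e^{-v})-1 .$$

The sum is locally finite, so the data are $C^\infty$. The origin minimizes $f$ and is strictly feasible, so Assumptions 1 and 2 hold. The iteration reads

$$u^+=u-a(u+\lambda),\qquad v^+=v-bw'(v)+\frac{b\lambda}{1+e^v},\qquad\lambda^+=\max\{0,\lambda+\beta g\}.$$

*An escape region.* Suppose that

$$|v|\ge\max\{|u|,\ \lambda,\ 3/\sqrt b\}.\tag{12}$$

Since $|w'(v)|\ge|v|^3$ and $g\le|u|+|v|$, we get $|v^+|\ge7|v|$, $|u^+|\le2|v|$ and $\lambda^+\le3|v|$. Thus (12) persists and the solution is unbounded, whatever the weights.

*Reaching the level $m$.* Fix the initial condition $(u,v,\lambda)=(3,0,0)$. Suppose that $N_1,\dots,N_{m-1}$ have been chosen. They determine $w$ on $(-\infty,m]$, and hence a constant $C_m$ such that $0\le w'(v)\le C_mv$ on $[0,m]$. Take $k$ so large that $bC_m\le1$.

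If $(u^s,v^s)\in[2,3]\times[0,m]$ for all $s<t$, then $1\le g\le3$ at these times. Consequently $v^t\ge0$, $\beta s\le\lambda^s\le3\beta s$ for $s\le t$, and

$$v^t\ge b\left(\frac{\beta t(t-1)}{2(1+e^m)}-mC_mt\right),\qquad 0\le3-u^t\le3a(t+\beta t^2).\tag{13}$$

Let $T:=\lceil A_m(\beta^{-1}+(b\beta)^{-1/2})\rceil$, where $A_m:=8m(1+C_m)(1+e^m)$. At $t=T$, the first bound in (13) is at least $b\beta T^2/(8(1+e^m))>m$. On the other hand,

$$a(T+\beta T^2)=O\!\left(\frac a\beta+\frac ab\right)\to0\qquad\text{as }k\to\infty,$$

with $m$ fixed. Choose $k=k_m$, larger than the previously selected indices, so that $3a(T+\beta T^2)<1$. The solution then leaves the rectangle at some first time $\tau\le T$, and it can only do so with $v^\tau>m$.

*Choice of $N_m$.* For this run, $z^\tau$, $u^{\tau+1}$ and $\lambda^{\tau+1}$ do not depend on $N_m,N_{m+1},\dots$, while

$$v^{\tau+1}\le v^\tau+b\lambda^\tau-bN_m\psi'(v^\tau-m).$$

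We can therefore choose $N_m$ so large that $z^{\tau+1}$ satisfies (12) for every choice of the later weights.

Induction on $m$ produces a single problem whose solution from $(3,0,0)$ is unbounded for every $k_m$. □

## 5 Proofs of the stability results

Translating $x$ if necessary, we assume that $g_j(0)\le-h<0$ for all $j$. Problem (6) already has this property. In Sects. 5.1–5.4, Assumptions 1–3 are in force. We first find a region in which a Lyapunov function decreases, and then show that solutions remain in it.

### 5.1 Preliminary definitions

By Assumption 3, there is $M\ge1$ such that, on $\mathcal Z$,

$$\begin{gathered}\nabla_x^2L\le M(1+|\lambda|)I,\qquad|\nabla g|\le M(1+|x|),\qquad|g|\le M(1+|x|)^2,\\ |\nabla L|\le M(1+|\lambda|)(1+|x|),\qquad|L|\le M(1+|\lambda|)(1+|x|)^2.\end{gathered}\tag{14}$$

With $s:=|\nabla g(x^\star)|$, define

$$\eta:=\min\left\{\frac1{16(M+s)},\ \frac{c_0}{256(1+s^2)},\ \frac h{14M^2}\right\},$$

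$$\omega=\omega(z):=\max\left\{\alpha_{\max}(1+|\lambda|),\ \sqrt{\alpha_{\max}\beta_{\max}}\,(1+|x|)\right\}.$$

We measure one step by

$$X:=\sum_i\frac{(\Delta x_i)^2}{\alpha_i}=-\langle\nabla L,\Delta x\rangle,\qquad Y:=\sum_j\frac{(\Delta\lambda_j)^2}{\beta_j},\qquad Z:=\langle\Delta\lambda,g(x)\rangle.$$

Note that $|\Delta x|^2\le\alpha_{\max}X$, $|\Delta\lambda|^2\le\beta_{\max}Y$, and $X\le\alpha_{\max}|\nabla L|^2$.

Let $D_\lambda(y,x):=L(y,\lambda)-L(x,\lambda)-\langle\nabla L(x,\lambda),y-x\rangle$. The standard inequalities for smooth and strongly convex functions [12, Sect. 2.1] give, for every $y\in\mathbb R^n$,

$$\frac{c_0}2|y-x|^2\le D_\lambda(y,x)\le\frac{M(1+|\lambda|)}2|y-x|^2,\tag{15}$$

$$\alpha_{\max}|\nabla L(x,\lambda)-\nabla L(y,\lambda)|^2\le2M\omega D_\lambda(y,x).\tag{16}$$

In particular,

$$X\le2\alpha_{\max}|\nabla L(y,\lambda)|^2+4M\omega D_\lambda(y,x).\tag{17}$$

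Finally, the projection in (2) satisfies $(\lambda_j^+-q)(\Delta\lambda_j-\beta_jg_j(x))\le0$ for every $q\ge0$. Hence

$$\frac{(\lambda_j^+-q)^2-(\lambda_j-q)^2}{\beta_j}\le2(\lambda_j^+-q)g_j(x)-\frac{(\Delta\lambda_j)^2}{\beta_j}.\tag{18}$$

Taking $q=\lambda_j$ shows that each term $\Delta\lambda_jg_j(x)$ is nonnegative and that $Y\le Z$.

### 5.2 A preparatory lemma

**Lemma 4** *If $\omega(z)\le\eta$, then $\omega(z^+)\le2\omega(z)$ and*

$$\Delta L\ge Z-X-M\omega(X+Y).\tag{19}$$

*Proof* By (14), $|\Delta x|\le M\omega(1+|x|)\le1+|x|$ and $\alpha_{\max}|\Delta\lambda|\le M\omega^2\le\omega$. This gives the first claim. It also shows that $|\nabla g|\le2M(1+|x|)$ on the segment $[x,x^+]$, so

$$|\langle\Delta\lambda,g(x^+)-g(x)\rangle|\le2M\omega\sqrt{XY}\le M\omega(X+Y).$$

Now $\Delta L=L(x^+,\lambda)-L(x,\lambda)+\langle\Delta\lambda,g(x^+)\rangle$, and convexity gives $L(x^+,\lambda)-L(x,\lambda)\ge-X$. □

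### 5.3 The Lyapunov candidate and Theorem 1(i)

Write $\tilde x:=x-x^\star$ and $\tilde\lambda:=\lambda-\lambda^\star$, and set

$$S:=\sum_i\frac{\tilde x_i^2}{\alpha_i}+\sum_j\frac{\tilde\lambda_j^2}{\beta_j},\qquad Q:=\langle\tilde x,\nabla g(x^\star)\tilde\lambda\rangle,\qquad H:=L(x,\lambda)-L(x^\star,\lambda),$$

$$V:=S+8Q-2H.$$

The function $S$ is the classical weighted energy [1, 5]. The use of a cross term is taken from [4], although we freeze the Jacobian at $x^\star$. The term $H$ absorbs the discretization error of the dual step, which would otherwise be quartic in $x$.

**Lemma 5** *If $\omega(z)\le\eta$ and $\beta_{\max}\le\eta$, then $S/2\le V\le3S/2$ and $\Delta V\le-P$, where*

$$P:=D_\lambda(x^\star,x)+\tfrac12(X+Y)-2\langle\lambda^+,g(x^\star)\rangle\ge0 .$$

*Proof* By (4), $\nabla L(x^\star,\lambda)=\nabla g(x^\star)\tilde\lambda$. Hence $H=Q+D_\lambda(x,x^\star)$ and

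$$|V-S|\le6|Q|+2D_\lambda(x,x^\star)\le(3s+M)\omega S\le S/2 .$$

Put $D:=D_\lambda(x^\star,x)$ and $\hat g:=g(x)-g(x^\star)$. Since $x^\star$ minimizes $L(\cdot,\lambda^\star)$,

$$\langle\nabla L,\tilde x\rangle-\langle\tilde\lambda,\hat g\rangle=D+L(x,\lambda^\star)-L(x^\star,\lambda^\star)\ge D.$$

Using this, (4), and (18) with $q=\lambda_j^\star$, we obtain

$$\Delta S\le-2D+X-Y+2\langle\Delta\lambda,\hat g\rangle+2\langle\lambda^+,g(x^\star)\rangle .$$

By (19), $\Delta H\ge\langle\Delta\lambda,\hat g\rangle-X-M\omega(X+Y)$. Therefore

$$\Delta(S-2H)\le-2D+3X-Y+2M\omega(X+Y)+2\langle\lambda^+,g(x^\star)\rangle.\tag{20}$$

Let $e:=\nabla L(x,\lambda)-\nabla L(x^\star,\lambda)$. Young's inequality, (15) and (16) give

$$\begin{aligned}\Delta Q&=-X-\langle\Delta x,e\rangle+\langle\tilde x,\nabla g(x^\star)\Delta\lambda\rangle+\langle\Delta x,\nabla g(x^\star)\Delta\lambda\rangle\\&\le-X+\left(\frac X2+M\omega D\right)+\left(\frac Y{32}+\frac{16s^2\beta_{\max}}{c_0}D\right)+\frac{s\omega}2(X+Y).\end{aligned}$$

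Adding eight times this inequality to (20) yields

$$\Delta V\le-\Big(2-8M\omega-\frac{128s^2\beta_{\max}}{c_0}\Big)D-X-\frac34Y+(2M+4s)\omega(X+Y)+2\langle\lambda^+,g(x^\star)\rangle .$$

By the choice of $\eta$, the first parenthesis is at least 1 and $(2M+4s)\omega\le1/4$. □

**Lemma 6** *Let $\beta_{\max}\le\eta$. If all solutions starting in $\Xi_0$ satisfy $\omega(z^t)\le\eta$ for all $t$, then (2) is exponentially stable from $\Xi_0$.*

*Proof* These solutions lie in a common bounded set. Along them, the following estimates hold with constants that may depend on this set and on the stepsizes.

By (15), $|\tilde x|^2=O(P)$. If constraint $j$ is inactive, then $\lambda_j^\star=0$ and $g_j(x^\star)<0$. Since $\lambda_j^+$ is bounded,

$$\tilde\lambda_j^2\le2(\lambda_j^+)^2+2(\Delta\lambda_j)^2=O(P).$$

Moreover, by (16),

$$|\nabla g(x^\star)\tilde\lambda|^2\le2X/\alpha_{\min}+2|e|^2=O(P).$$

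Assumption 2 then gives $\tilde\lambda_j^2=O(P)$ for the active indices as well. Hence $V=O(P)$, so $V(z^+)\le\mu^2V(z)$ for some $\mu\in(0,1)$. Since $S/2\le V\le3S/2$, (5) follows. □

*Proof of Theorem 1(i)* Fix $c:=\min\{10^{-8},\eta/8\}$, where $\eta$ is the constant of Problem (6). Let $|z^0-z^\star|\le cR^\star$. Then $S(z^0)\le(cR^\star)^2/\min\{a,\beta\}=c^2/(b^2\beta)$. Every state with $S\le3S(z^0)$ therefore satisfies

$$\omega(z)\le\omega(z^\star)+\sqrt{b^2\beta S}\le2c+\sqrt3\,c\le\eta/2 .$$

If $S\le3S(z^0)$ up to time $t$, Lemma 4 gives $\omega(z^{t+1})\le\eta$. Lemma 5 then gives $S(z^{t+1})\le2V(z^{t+1})\le2V(z^0)\le3S(z^0)$. By induction, Lemma 6 applies. □

**Remark 1** If $g$ is affine, we may take $\nabla_x^2L\le MI$ and $|\nabla g|\le M$. Then (16), (19) and Lemma 5 hold with $\omega$ replaced by the constant $\max\{\alpha_{\max},\sqrt{\alpha_{\max}\beta_{\max}}\}$. For any stepsizes below $\eta$, it follows that $S(z^t)\le3S(z^0)$, and the proof of Lemma 6 gives exponential stability from every compact set.

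### 5.4 Equiboundedness and Theorem 2(i)

Bounding solutions through $S$ alone would introduce $\beta_{\min}$. To avoid this, we remove the slow multipliers from the energy one at a time and treat them as bounded inputs. As in [11], strict feasibility is what controls large multipliers.

**Lemma 7** *For every $R>0$ there are $K,\varepsilon>0$ such that, if $\alpha_{\max},\beta_{\max},\Theta\le\varepsilon$ and $|z^0|\le R$, then for all $t$*

$$\omega(z^t)\le\eta,\qquad|x^t|^2\le K\frac{\alpha_{\max}}{\alpha_{\min}},\qquad|\lambda^t|^2\le K\left(1+\frac{\beta_{\max}}{\alpha_{\min}}\right).\tag{21}$$

*The constant $K$ depends only on $R,r,c_0,h,g(0),\nabla f(0)$ and $\nabla g(0)$. In particular, it does not depend on $M$.*

*Proof* Take $\varepsilon\le\eta/(1+R)$, so that $\omega(z^0)\le\eta$. Suppose that $\omega(z^t)\le\eta$ for $t\le T$. We prove the other two bounds on this interval, and then extend the interval.

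For $J\subseteq\{1,\dots,r\}$, define

$$S_J:=\sum_i\frac{x_i^2}{\alpha_i}+\sum_{j\in J}\frac{\lambda_j^2}{\beta_j},\qquad W_J:=S_J-4L,$$

and let $\gamma_J\le1$ be the smallest stepsize appearing in $S_J$. By (14), $|L|\le2M\omega(S_J+1/\gamma_J)$. Since $16M\omega\le1$ and $\gamma_JS_J\le|z|^2$,

$$\gamma_JS_J\le2\gamma_JW_J+1\le3|z|^2+2.\tag{22}$$

*Increment of $W_J$.* From (18) with $q=0$,

$$\Delta S_J\le-2\langle\nabla L,x\rangle+X+2\sum_{j\in J}\lambda_jg_j(x)+2Z .$$

From (19) and $Y\le Z$, we get $-4\Delta L\le6X-2Z$. We also have

$$\langle\nabla L,x\rangle\ge D_\lambda(0,x)+f(x)-f(0)+\langle\lambda,g(x)\rangle+h|\lambda|,$$

and (17) with $y=0$ gives $7X\le h(1+|\lambda|)+2D_\lambda(0,x)$. Combining these four inequalities,

$$\Delta W_J\le h-h|\lambda|-2\big(f(x)-f(0)\big)-2\sum_{j\notin J}\lambda_jg_j(x).\tag{23}$$

*A bound for $S_J$.* Suppose that $\sum_{j\notin J}(\lambda_j^t)^2\le B$ for $t\le T$. In (23), use strong convexity of $f$ and the tangent planes of the $g_j$ at 0. This gives

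$$\Delta W_J\le C_B-h|\lambda|-\tfrac{c_0}2|x|^2,$$

where $C_B$ depends only on $B$ and the data listed in the statement. Thus $W_J$ increases by at most $C_B$ in one step, and it can increase only when $|z|\le R_B$, for a radius $R_B$ with the same dependence. By (22) and induction on $t$,

$$\gamma_JS_J(z^t)\le F(B):=3\max\{R,R_B\}^2+2+2C_B\qquad\forall t\le T.\tag{24}$$

*Removal of the slow multipliers.* Define $B_0:=0$ and $B_{m+1}:=B_m+F(B_m)$. Start with $J=\{1,\dots,r\}$. Suppose that $m$ indices have been removed and that (24) holds with $B=B_m$. If $\gamma_J<\alpha_{\min}$, then $\gamma_J=\beta_j$ for some $j\in J$, and (24) gives $(\lambda_j^t)^2\le F(B_m)$. We may then remove $j$ and continue with $B_{m+1}$.

After $m\le r$ removals, $\gamma_J=\alpha_{\min}$. At that point, (24) gives

$$|x^t|^2\le F(B_m)\frac{\alpha_{\max}}{\alpha_{\min}},\qquad|\lambda^t|^2\le B_m+F(B_m)\frac{\beta_{\max}}{\alpha_{\min}} .$$

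These are the last two bounds in (21), with $K:=B_{r+1}$.

*Extension of the interval.* The bounds just proved imply

$$\omega(z^T)\le\varepsilon+\sqrt{K(\varepsilon^2+\Theta)}\le\eta/2,$$

provided that $\varepsilon$ is small enough in terms of $K$ and $\eta$. By Lemma 4, $\omega(z^{T+1})\le\eta$. Induction on $T$ completes the proof. □

If $\Theta_k\to0$ and $\Xi_0$ is compact, Lemmas 7 and 6 apply for all large $k$. This proves Theorem 2(i). □

### 5.5 Proof of Theorem 3(i)

We now drop Assumption 3 and suppose that $\kappa_k\le\bar\kappa$. Since $\Theta=\kappa\,\alpha_{\max}\max\{\alpha_{\max},\beta_{\max}\}$, we have $\Theta_k\to0$. We use the following standard modification, proved in the Appendix.

**Lemma 8** *For every convex $C^2$ function $\varphi$ on $\mathbb R^n$ and every $\rho>0$, there is a convex $C^2$ function with bounded Hessian that agrees with $\varphi$ on $\{|x|\le\rho\}$.*

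Let $\Xi_0\subseteq\{|z|\le R\}$ and $\rho>|x^\star|$. Apply Lemma 8 to $f-c_0|\cdot|^2/2$ and to each $g_j$. The resulting *modified problem* satisfies Assumptions 1–3, with the same $c_0$, the same $z^\star$, and the same data at 0. For large $k$, its solutions from $\Xi_0$ satisfy (5) and (21), with $K$ independent of $\rho$.

It suffices to show that these solutions satisfy $|x^t|\le\hat R$ whenever $\rho>\hat R$, for some $\hat R$ independent of $\rho$ and $k$. Indeed, for such a $\rho$ they are also solutions for the original problem.

If $\alpha_{\max}\le\bar\kappa\alpha_{\min}$, then (21) gives $|x^t|^2\le K\bar\kappa$.

Otherwise $\beta_{\max}\le\bar\kappa\alpha_{\min}$, and (21) gives $|\lambda^t|^2\le K(1+\bar\kappa)$. Order the coordinates so that $\alpha_1\le\dots\le\alpha_n$. We construct radii $0=R_0\le R_1\le\dots\le R_n$, independent of $\rho$ and $k$, such that $|(x_1^t,\dots,x_i^t)|\le R_i$ for all $t$ whenever $\rho>R_{i-1}$.

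Given $R_{i-1}$, let $y:=(x_1,\dots,x_{i-1},0,\dots,0)$ and $U:=\sum_{l\ge i}x_l^2/\alpha_l$. By (17),

$$\begin{aligned}\Delta U&\le-2\langle\nabla L,x-y\rangle+X\\&\le2L(y,\lambda)+2|\nabla L(y,\lambda)|^2-2L(x,\lambda)\le C_i-\tfrac{c_0}2|x|^2 .\end{aligned}$$

The last step uses $|y|\le R_{i-1}$ and strong convexity of $L(\cdot,\lambda)$ at 0. The constant $C_i$ depends only on $c_0$, the bound on $\lambda$, and the original data on the ball of radius $R_{i-1}$. Since $x_i^2\le\alpha_iU\le|x|^2$, the argument used for (24) gives

$$(x_i^t)^2\le\max\{R^2,2C_i/c_0\}+C_i=:R_i^2-R_{i-1}^2 .$$

Thus $\hat R:=\max\{R_n,\sqrt{K\bar\kappa},|x^\star|\}$ has the required property. □

## 6 Conclusions

With nonlinear constraints, a common upper bound on the stepsizes does not guarantee semiglobal stability of the Arrow-Hurwicz-Uzawa algorithm. A slow primal variable can wind up a multiplier until a faster variable becomes unstable. For $n\ge2$, the theorem of [4] extends under its own assumptions exactly to the tunings with bounded $\kappa$. With bounded Hessians, it extends exactly to those with $\Theta\to0$, and a projection onto a disc attains this limit.

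Both criteria are worst-case statements over a class of problems, and a particular problem may tolerate more. They also indicate a remedy: if $\beta_{\max}\le\alpha_{\min}$, both hold however different the primal stepsizes are. We have not optimized the convergence rates, nor considered time-varying stepsizes.

## A Proof of Lemma 8

Let $\chi$ be a smooth compactly supported function equal to 1 on $\{|x|\le2\rho\}$. Define $q$ on $[0,\infty)$ by $q(0)=q'(0)=0$ and $q''(t)=\min\{1,\max\{0,t-\rho\}\}$, and set $\Psi(x):=q(|x|)$. Then $\Psi$ is $C^2$ and vanishes on $\{|x|\le\rho\}$. Outside this ball, the eigenvalues of its Hessian are $q''(|x|)$ and $q'(|x|)/|x|$, which lie in $(0,1]$.

For $N>0$, the function $\chi\varphi+N\Psi$ has bounded Hessian and agrees with $\varphi$ on $\{|x|\le\rho\}$. Its Hessian is positive semidefinite on $\{|x|<2\rho\}$ and outside the support of $\chi$. On the remaining compact set, $\nabla^2\Psi$ is uniformly positive definite. Hence the function is convex for large $N$. □

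## References

1. Arrow, K.J., Hurwicz, L., Uzawa, H.: Studies in Linear and Non-linear Programming. Stanford University Press (1958)
2. Baesens, C.: Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. Physica D **53**, 319–375 (1991)
3. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific (1999)
4. Bin, M., Notarnicola, I., Parisini, T.: Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization. Math. Program. (2024). https://doi.org/10.1007/s10107-023-02051-2
5. Feijer, D., Paganini, F.: Stability of primal-dual gradient dynamics and applications to network optimization. Automatica **46**(12), 1974–1981 (2010)
6. Holding, T., Lestas, I.: Stability and instability in saddle point dynamics, Part I. IEEE Trans. Autom. Control **66**(7), 2933–2944 (2021)
7. Koshal, J., Nedić, A., Shanbhag, U.V.: Multiuser optimization: distributed algorithms and error analysis. SIAM J. Optim. **21**(3), 1046–1081 (2011)
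8. Li, W., Pavel, L., Antsaklis, P.J., Lin, H.: On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking. arXiv:2611.34757 (2026)
9. Li, Z., Shi, W., Yan, M.: A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. IEEE Trans. Signal Process. **67**(17), 4494–4506 (2019)
10. Meng, M., Li, X.: Aug-PDG: linear convergence of convex optimization with inequality constraints. arXiv:2011.08569 (2020)
11. Nedić, A., Ozdaglar, A.: Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. **19**(4), 1757–1780 (2009)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
13. Pock, T., Chambolle, A.: Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In: IEEE International Conference on Computer Vision (2011)
14. Sussmann, H.J., Kokotović, P.V.: The peaking phenomenon and the global stabilization of nonlinear systems. IEEE Trans. Autom. Control **36**(4), 424–440 (1991)
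15. Xu, J., Zhu, S., Soh, Y.C., Xie, L.: Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In: 54th IEEE Conference on Decision and Control (2015)
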